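\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=30truemm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\rd}{\mathrm{d}}

\title{The limits of $q$-number shrinkage\\ under symmetric unimodal errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In dimension $p\ge3$ and under quadratic loss, the positive-part rule improves on the James--Stein estimator for all symmetric unimodal errors with bounded density and finite variance. Maruyama and Takemura smoothed this rule by $q$-numbers of index $m$, and showed that $m\ge0.95\sqrt{p-2}$ retains the improvement for standard normal errors. In this paper we determine how far their improvement extends. It holds for all spherically symmetric errors in the above class if and only if $m$ is at least the root of an explicit trigonometric equation, which equals $(1.16198\ldots)p-1+O(1/p)$. No $[0,1]$-valued rational shrinkage factor of degree at most $p/2$ has this property. No index works for normal errors with every covariance matrix: a continuous $[0,1]$-valued factor that does so must approach the positive part exponentially fast, in an integrated sense, with exponent at least $(p-1)/2$. We prove that this exponent is sharp, and we give an explicit smooth estimator, based on damped $q$-numbers, that dominates the James--Stein estimator on the whole class.
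\end{abstract}

\section{Introduction and main results}
Suppose that $X=\theta+Z$ is observed in $\mathbb{R}^p$, $p\ge3$, where the error $Z$ has density $f$. An estimator $\hat\theta$ of $\theta$ is judged by its risk $\EE_\theta[\|\hat\theta(X)-\theta\|^2]$. It dominates another estimator under $f$ if its risk is never larger and is smaller for some $\theta$.

Fix $b>0$ and put $u=\|X\|^2/b$. The estimator of \citet{JS} is
\[
\hat\theta_{\JS}(X)=(1-1/u)X,
\]
with the classical choice $b=p-2$ for $\mathcal N_p(0,I_p)$ errors. By a \emph{factor} we mean a continuous function $s\colon(0,\infty)\to[0,1]$, and we write $\hat\theta_s(X)=s(u)X$. The positive-part estimator of \citet{Bar} has the factor $s_+(u)=\max(0,1-1/u)$, which has a corner and vanishes on $(0,1]$. \citet{MT26} removed both features by using
\begin{equation}\label{sm}
s_m(u)=\frac{1}{[m+1]_{1/u}}=\frac{1-u^{-1}}{1-u^{-m-1}},\qquad m>0,
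\end{equation}
where $[n]_q=(q^n-1)/(q-1)$ is the $q$-number. Here and below, values at removable singularities are defined by continuity. For $\mathcal N_p(0,I_p)$ errors and $b=p-2$, they showed that $\hat\theta_{s_m}$ dominates $\hat\theta_{\JS}$ if $m\ge0.95\sqrt{p-2}$. They recommended $m=\sqrt{p-2}$ as a replacement for the positive part in block wavelet shrinkage.

The positive part, however, comes with a much stronger guarantee. Let $\mathcal U$ be the class of bounded densities $f$ with finite second moment such that $f(z)=f(-z)$ and all the sets $\{f>t\}$ are convex. It contains every even log-concave density. Let $\mathcal S$ consist of the spherically symmetric members of $\mathcal U$. As a consequence of the theorem of \citet{And}, $\hat\theta_{s_+}$ dominates $\hat\theta_{\JS}$ for every $b>0$ and every $f\in\mathcal U$. By contrast, the improvement with $m=\sqrt{p-2}$ and $b=p-2$ is fragile. If $p=1024$ and the errors are $\mathcal N_p(0,\sigma^2I_p)$ with $\sigma\ge1.033$, then $\hat\theta_{s_m}$ is strictly worse than $\hat\theta_{\JS}$ at \emph{every} $\theta$ (Section \ref{sec:small}).

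In this paper we ask how much of the guarantee a smooth factor can keep. For spherical errors the $q$-number estimator keeps all of it, from an index that can be found exactly in every dimension.

\begin{theorem}\label{thm:threshold}
Assume $p\ge3$. The equation
\begin{equation}\label{trig}
\tan\frac{\pi p}{2(m+1)}=\Bigl(m+1+\frac p2\Bigr)\tan\frac{\pi}{m+1}
\end{equation}
has exactly one root $m_*(p)$ in $(p-1,\infty)$. For $b>0$ and $m>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\hat\theta_{s_m}$ dominates $\hat\theta_{\JS}$ under every $f\in\mathcal S$.
\item[(b)] $\hat\theta_{s_m}$ dominates $\hat\theta_{\JS}$ under $\mathcal N_p(0,\sigma^2I_p)$ for every $\sigma>0$.
\item[(c)] $m\ge m_*(p)$.
\end{enumerate}
Let $x_1=4.4934\ldots$ be the least positive root of $\tan x=x$, and let $\gamma=\pi/\{2(x_1-\pi)\}=1.16198\ldots$. Then $m_*(p)<\gamma p-1$ and $m_*(p)=\gamma p-1+O(1/p)$.
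\end{theorem}

For $p=3,4,5,10,100$, the values of $m_*(p)$ are about $2.31$, $3.52$, $4.71$, $10.57$, $115.19$. The next theorem gives lower bounds that are not tied to the form \eqref{sm}.

\begin{theorem}\label{thm:lower}
Assume $p\ge3$ and $b>0$. Let $s$ be a factor such that $\hat\theta_s$ dominates $\hat\theta_{\JS}$ under $\mathcal N_p(0,\sigma^2I_p)$ for every $\sigma>0$. Then $s\ge s_+$, and the following hold.
\begin{enumerate}
\item If $s$ is non-decreasing, then $\sup_u\{s(u)-s_+(u)\}\le\{24/(p^3-4p)\}^{1/3}$.
\item If $s$ is a ratio of polynomials of degree at most $d$, then $d>p/2$.
\item If the domination holds under $\mathcal N_p(0,\Sigma)$ for every positive definite $\Sigma$, then
\begin{equation}\label{exp}
\int_\tau^\infty\{s(u)-s_+(u)\}\rd u=O\bigl(e^{-(p-1)\tau/2}\bigr)\quad\text{as }\tau\to\infty.
\end{equation}
\end{enumerate}
\end{theorem}

The factor $s_m$ is increasing, its distance from $s_+$ is $1/(m+1)$, and it has degree $m$ when $m$ is an integer. Thus Parts 1 and 2 show that the $q$-number factor with $m=\lceil m_*(p)\rceil$ is optimal in order, both in its distance from $s_+$ and in its degree. We do not claim that the constants in these two parts are best possible. Part 3 excludes $s_m$ for every real $m$, and it excludes every rational factor. It does not exclude smoothness, as our last theorem shows.

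\begin{theorem}\label{thm:damped}
Assume $p\ge3$ and $b>0$.
\begin{enumerate}
\item If $m\ge p$, then the estimator with the damped $q$-number factor
\begin{equation}\label{damped}
\tilde s_m(u)=\frac{1-u^{-1}}{1-u^{-m-1}e^{-p(u-1)/2}}
\end{equation}
dominates $\hat\theta_{\JS}$ under every $f\in\mathcal U$.
\item For every $\rho>(p-1)/2$ there are $\epsilon>0$ and a factor $s$, real-analytic on $[0,\infty)$, such that $s(u)-s_+(u)\ge\epsilon e^{-\rho u}$ for all $u$ and $\hat\theta_s$ dominates $\hat\theta_{\JS}$ under every $f\in\mathcal U$. Hence the exponent $(p-1)/2$ in \eqref{exp} cannot be increased.
\end{enumerate}
\end{theorem}

The factor \eqref{damped} lies strictly between $s_+$ and $1$ on $(0,\infty)$, and it is real-analytic on $[0,\infty)$ for integer $m$. So it is smooth and never sets a non-zero block to zero, while it keeps the guarantee of the positive part on all of $\mathcal U$. Since $b$ is arbitrary, conditioning shows that the domination statements remain true when $b$ is a positive square-integrable statistic independent of $X$, such as a multiple of an independent variance estimate.

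For standard normal errors, earlier smooth improvements on $\hat\theta_{\JS}$ are due to \citet{Kub91,Kub94}, \citet{Mar07} and \citet{MT25}, among others. The family of \citet{Mar07} also approaches the positive part exponentially fast. For spherical unimodal errors, \citet{BS78} improved on $X$ with a constant that depends on the error law. We use their reduction to uniform laws on balls, and also the divergence theorem, a standard tool in that literature \citep{BS12}. The closest robustness results that we know are those of \citet{CFR}, who improved on $X$, and \citet{Mar03}, who improved on the James--Stein estimator. Both calibrate the shrinkage by a residual vector that is jointly spherical or elliptical with the errors. Here no residual vector is used, $b$ need not match the error law, and Theorem \ref{thm:damped} does not require elliptical symmetry.

\section{Proof}
\subsection{Re-expression of the risk difference}
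The classes of errors in the three theorems are closed under scaling, so we take $b=1$. Throughout, $a=p/2$, $n=m+1$ and $u=\|x\|^2$. For a factor $s$, put
\[
\psi(u)=1-u+us(u)\le1,\qquad k(u)=\frac{\psi(u)}u,\qquad h(u)=k(u)\{2-2u-\psi(u)\}=\frac{(1-u)^2}{u}-us(u)^2 .
\]
Then $\hat\theta_s(x)=\hat\theta_{\JS}(x)+k(u)x$, and the difference of the losses is
\begin{equation}\label{D}
\begin{split}
D(x)&=\|\hat\theta_{\JS}(x)-\theta\|^2-\|\hat\theta_s(x)-\theta\|^2\\
&=k(u)\{2-\psi(u)-2x\cdot(x-\theta)\}=h(u)+2k(u)\,\theta\cdot x .
\end{split}
\end{equation}
For fixed $\theta$ we have $|D(x)|=O(u+1/u)$, so $\Delta(\theta)=\EE_\theta[D(X)]$ is finite under every $f\in\mathcal U$. By Fubini's theorem,
\[
\Delta(\theta)=\int_0^\infty\int_{\theta+\{f>t\}}D(x)\,\rd x\,\rd t .
\]
A convex set of positive finite volume is bounded. Hence domination under every $f\in\mathcal U$ follows if
\begin{equation}\label{goal}
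\int_{\theta+K}D(x)\,\rd x\ge0\ \text{ for all }\theta,\text{ with strict inequality for }\theta=0,
\end{equation}
for every convex body $K=-K$. For the class $\mathcal S$, only balls $K$ are needed. For $s=s_+$, \eqref{goal} is immediate from \eqref{D} and Part 1 of Lemma \ref{lem:convex} below, because $h$ and $k$ are then non-negative and $h>0$ on $(0,1)$.

The factors \eqref{sm} and \eqref{damped} have the form $(1-1/u)/(1-1/y)$, with $y=u^n$ and $y=u^ne^{a(u-1)}$ respectively. In both cases
\begin{equation}\label{hy}
\psi=\frac{1-u}{1-y},\qquad h=\frac{\psi^2(1-2y)}{u}=\frac{(1-u)^2}{u}\,g(y),\qquad\text{where}\quad g(y)=1-\Bigl(\frac{y}{1-y}\Bigr)^2 .
\end{equation}
For $y=u^n$ this expression is taken from \citet{MT26}. Since $0<y<u$ for $u<1$ and $y>u$ for $u>1$, we have $\max(0,1-u)<\psi<1$, that is, $s_+<s<1$. Also, $h$ changes sign exactly once, from positive to negative, at the point $u_0$ where $y=1/2$.

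We shall use the functions
\[
J(u)=\int_u^\infty h(t)t^{a-1}\rd t\qquad\text{and}\qquad B(v)=\frac{2}{v^3-v},
\]
and the beta integrals
\begin{equation}\label{beta}
\int_0^1(1-t)^2t^{v-2}\rd t=\int_1^\infty(1-t)^2t^{-v-2}\rd t=B(v),\qquad v>1.
\end{equation}

\subsection{Lower bounds for an arbitrary factor}
We prove Theorem \ref{thm:lower}. Let $\theta=(\sqrt\tau,0,\dots,0)$ with $\tau>0$, and let the errors be normal with covariance $\mathrm{diag}(\sigma_1^2,\sigma^2,\dots,\sigma^2)$. We shall let $\sigma_1\to0$, either with $\sigma=\sigma_1$ or with $\sigma$ fixed. In both cases the limit may be taken inside $\EE_\theta[D(X)]$. Indeed, on $\{\|x\|\le\sqrt\tau/2\}$ the function $D$ is integrable and the density of $X$ tends to zero uniformly, while elsewhere $D$ is continuous with at most quadratic growth.

Taking $\sigma=\sigma_1\to0$ gives $0\le D(\theta)=k(\tau)\{2-\psi(\tau)\}$. Hence $k\ge0$ and $s\ge s_+$. Next,
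\[
h(u)=\frac{(1-u)^2}{u}1_{\{u<1\}}-u\{s(u)^2-s_+(u)^2\}.
\]
Domination at $\theta=0$ under $\mathcal N_p(0,\sigma^2I_p)$ gives $\int_0^\infty h(u)u^{a-1}e^{-u/(2\sigma^2)}\rd u\ge0$. Letting $\sigma\to\infty$, we obtain by monotone convergence
\begin{equation}\label{origin}
\int_0^\infty\{s(u)^2-s_+(u)^2\}u^a\rd u\le B(a)=\frac{16}{p^3-4p},\qquad\text{that is,}\qquad J(0)\ge0 .
\end{equation}

[Part 1] Since $s$ is non-decreasing, it is enough to bound $c=s(\tau)-s_+(\tau)$ for $\tau\ge1$. Put $v=1-1/u$ and $v_0=1-1/\tau$. Then $v_0+c\le1$, and $u^a\rd u\ge\rd v$ for $u\ge1$. By \eqref{origin},
\[
\frac{16}{p^3-4p}\ge\int_{v_0}^{v_0+c}\{(v_0+c)^2-v^2\}\rd v\ge\frac23c^3 .
\]

[Part 2] The function $k=s-1+1/u$ is non-negative and rational, and it has a denominator of degree at most $d+1$. It is not identically zero, being positive on $(0,1)$. Hence there is $c>0$ such that $s^2-s_+^2\ge k\ge cu^{-d-1}$ for large $u$. The integral in \eqref{origin} is then finite only if $d>a$.

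[Part 3] Let $\sigma_1\to0$ with $\sigma$ fixed. In the limit, $u-\tau$ is distributed as $\sigma^2\chi^2_{p-1}$, and $x\cdot(x-\theta)=u-\tau$. With $\alpha=(p-1)/2$, \eqref{D} and $k\psi\ge0$ give
\[
\int_\tau^\infty k(u)\{1-(u-\tau)\}(u-\tau)^{\alpha-1}e^{-(u-\tau)/(2\sigma^2)}\rd u\ge0 .
\]
Put $A_j(\tau)=\int_\tau^\infty k(u)(u-\tau)^j\rd u$. Let $\sigma\to\infty$, using monotone convergence on $(\tau,\tau+1)$ and on $(\tau+1,\infty)$ separately. We find $A_\alpha(\tau)\le A_{\alpha-1}(\tau)<\infty$. By Tonelli's theorem, $A_\alpha(\tau)=\alpha\int_\tau^\infty A_{\alpha-1}(t)\rd t$. Thus $A_\alpha$ is locally absolutely continuous with $A_\alpha'\le-\alpha A_\alpha$, and therefore
\[
\int_{\tau+1}^\infty k(u)\rd u\le A_\alpha(\tau)\le A_\alpha(1)e^{-\alpha(\tau-1)},\qquad\tau\ge1 .
\]
Since $k=s-s_+$ on $[1,\infty)$, this proves Theorem \ref{thm:lower}.

\subsection{The critical value of $m$}
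Let $s=s_m$. We show that $J(0)\ge0$ if and only if $m\ge m_*(p)$. The function $g$ in \eqref{hy} has the expansions
\begin{equation}\label{series}
g(y)=1-\sum_{j\ge2}(j-1)y^j\quad(0<y<1),\qquad g(y)=-\sum_{j\ge1}(j+1)y^{-j}\quad(y>1).
\end{equation}
If $n\le a+1$, then $J(0)=-\infty$. If $n>a+1$, then \eqref{beta} gives
\begin{equation}\label{Jseries}
J(0)=B(a)-\sum_{j\ge2}(j-1)B(jn+a)-\sum_{j\ge1}(j+1)B(jn-a)=\sum_{j\in\mathbb Z}(1-j)B(a+jn).
\end{equation}
The middle expression is continuous and strictly increasing in $n$, and it tends to $B(a)>0$. For $v=a+jn$ we have
\[
(1-j)B(v)=\frac{n+a}{n}\Bigl(\frac1{v-1}-\frac2v+\frac1{v+1}\Bigr)-\frac1n\Bigl(\frac1{v-1}-\frac1{v+1}\Bigr).
\]
We sum symmetrically in $j$, using $\sum_j(t+jn)^{-1}=(\pi/n)\cot(\pi t/n)$. With $\xi=\pi a/n$ and $\beta=\pi/n$, this gives
\begin{equation}\label{Jclosed}
\begin{split}
J(0)&=\frac{\pi}{n^2}\Bigl[(n+a)\{\cot(\xi-\beta)-2\cot\xi+\cot(\xi+\beta)\}-\{\cot(\xi-\beta)-\cot(\xi+\beta)\}\Bigr]\\
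&=\frac{2\pi\sin^2\beta}{n^2\sin(\xi-\beta)\sin(\xi+\beta)}\,\{(n+a)\cot\xi-\cot\beta\}.
\end{split}
\end{equation}
The fraction is positive, because $0<\xi-\beta<\xi+\beta<\pi$. At $n=p$, which exceeds $a+1$, the last brace equals $-\cot(\pi/p)<0$. Hence $J(0)$ has exactly one zero $n_*$, and $n_*>p$. For $n>p$ the equation $J(0)=0$ is \eqref{trig}, so $n_*=m_*(p)+1$. Together with \eqref{origin}, this proves that (b) implies (c) in Theorem \ref{thm:threshold}. Clearly (a) implies (b).

Multiplying the last brace in \eqref{Jclosed} by $\beta$, we see that $n_*$ satisfies
\[
(\pi+\xi)\cot\xi=\beta\cot\beta .
\]
On $(0,\pi/2)$ the left side has derivative $(\sin\xi\cos\xi-\xi-\pi)/\sin^2\xi\le-\pi$, and it equals $1$ at $\xi=x_1-\pi$. Since $0<\beta<\pi/p$, the right side is less than $1$ and equals $1-O(p^{-2})$. Hence $0<\xi-(x_1-\pi)=O(p^{-2})$. As $n_*=\pi p/(2\xi)$, the last assertions of Theorem \ref{thm:threshold} follow.

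\subsection{Splitting a ball into rays}
We prove that (c) implies (a). Let $s=s_m$ with $n\ge n_*>p$, and let $K$ be a closed ball centered at the origin. We verify \eqref{goal} in the polar coordinates $x=r\omega$, $\|\omega\|=1$.

Suppose first that $0\in\theta+K$. Each ray meets $\theta+K$ in an interval $[0,r_2]$. Since $J(0)\ge0$ and $h$ changes sign once, from positive to negative,
\[
\int_0^{r_2}h(r^2)r^{p-1}\rd r=\frac12\int_0^{r_2^2}h(u)u^{a-1}\rd u>0\quad\text{whenever }r_2>0 .
\]
The term $2k(u)\theta\cdot x$ in \eqref{D} has a non-negative integral over $\theta+K$, by Part 1 of Lemma \ref{lem:convex}. So the integral in \eqref{goal} is positive.

Suppose now that $0\notin\theta+K$. A ray that meets the ball does so in an interval $[r_1,r_2]$ with $r_1>0$ and $r_1+r_2=2\theta\cdot\omega$. By \eqref{D}, its contribution is
\begin{equation}\label{ray}
\int_{r_1}^{r_2}G(r)\Bigl\{\frac{2-\psi(r^2)}{r^2}+\frac{r_1+r_2}{r}-2\Bigr\}\rd r,\qquad G(r)=r^{p-1}\psi(r^2)=\frac{r^{p-1}}{[n]_{r^2}} .
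\end{equation}
By Part 2 of Lemma \ref{lem:q} and $n>p$, the function $G$ is non-increasing on $[1,\infty)$, and $\psi\le1/3$ there. We show that \eqref{ray} is non-negative.

The integrand is non-negative for $r\le1$, since each of the first two terms in the braces is then at least $1$. This settles the case $r_2\le1$. If $r_1\ge1$, then \eqref{ray} is at least $\int_{r_1}^{r_2}\{G(r)/r\}(r_1+r_2-2r)\rd r$, which is non-negative because $G(r)/r$ is decreasing. If $r_1<1<r_2$, then \eqref{ray} is at least
\[
\int_1^{r_2}G(r)\chi(r)\rd r,\qquad\chi(r)=\frac{5}{3r^2}+\frac{r_2}{r}-2 .
\]
Both $G$ and $\chi$ are non-increasing, and $G>0$. By Chebyshev's integral inequality it is enough to show that $\int_1^{r_2}\chi(r)\rd r\ge0$. This integral equals $F(r_2)$, where
\[
F(t)=\frac53\Bigl(1-\frac1t\Bigr)+t\log t-2(t-1).
\]
We have $F(1)=0$. The derivative $F'(t)=5/(3t^2)+\log t-1$ is smallest at $t^2=10/3$, where it equals $\{\log(10/3)-1\}/2>0$. This completes the proof of Theorem \ref{thm:threshold}.

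\subsection{A decomposition for convex bodies}
We turn to Part 1 of Theorem \ref{thm:damped}, so that $s=\tilde s_m$ and $m\ge p$. The idea is to absorb the negative part of $h$ into a divergence. Put
\[
L(u)=u^{a-1}\psi(u)\{2-\psi(u)\}+aJ(u).
\]
In Section \ref{sec:L} we show that
\begin{equation}\label{L}
L(0)=aJ(0)>0\qquad\text{and}\qquad L(u)\ge0\quad\text{for all }u>0 .
\end{equation}
The function $J$ is strictly decreasing on $(0,u_0)$, and it increases strictly to $0$ on $(u_0,\infty)$. Since $J(0)>0$, it has a single zero $u_1\in(0,u_0)$. Define
\[
V(u)=0\quad(u\le u_1),\qquad V(u)=-\tfrac12u^{-a}J(u)\quad(u>u_1).
\]
Then $V$ is non-negative and locally Lipschitz. For $u>u_1$ we have $pV+2uV'=h$, and so
\[
k+V'=\frac{2uk+h-pV}{2u}=\frac{k(2-\psi)+au^{-a}J}{2u}=\frac{L}{2u^{a+1}}\ge0 .
\]
For $u<u_1$ we have $k+V'=k>0$. Further,
\[
\operatorname{div}\{V(u)(x-\theta)\}=pV+2uV'-2V'\,\theta\cdot x .
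\]
Hence \eqref{D} becomes, almost everywhere,
\[
D(x)=h(u)1_{\{u<u_1\}}+\operatorname{div}\{V(u)(x-\theta)\}+2\{k(u)+V'(u)\}\,\theta\cdot x .
\]
Let $K=-K$ be any convex body. By Parts 2 and 1 of Lemma \ref{lem:convex}, the last two terms have non-negative integrals over $\theta+K$. Therefore
\begin{equation}\label{slack}
\int_{\theta+K}D(x)\rd x\ge\int_{\theta+K}h(u)1_{\{u<u_1\}}\rd x .
\end{equation}
As $h$ is bounded below by a positive constant on $(0,u_1)$, this proves \eqref{goal}.

\subsection{A lower bound of $L$}\label{sec:L}
We prove \eqref{L}. Put $N=n+a$. Since $n\ge p+1$, we have $n\ge4$, $N\ge11/2$ and $a\le N/3$. The inequalities $\log u\le u-1\le u\log u$ give
\begin{equation}\label{ybounds}
u^N\le y\le u^{n+au}\qquad(u>0).
\end{equation}

\subsubsection{The range $u\ge1$}
Let $\nu=n+au$ and
\[
\ell=-\frac{u\psi'}{\psi}=\frac{\nu y}{y-1}-\frac{u}{u-1}.
\]
Differentiation gives
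\begin{equation}\label{Lprime}
L'(u)=u^{a-2}\psi\,\{pu-1-(1-\psi)(1+2\ell)\}.
\end{equation}
For $u>1$, \eqref{ybounds} gives $y/(y-1)\ge u^\nu/(u^\nu-1)$. By Part 2 of Lemma \ref{lem:q}, applied with the index $\nu$, we get $1+2\ell\ge\nu$, and $\nu\ge pu$ if $u\le2$. If $u\ge2$, then $\ell\ge\nu-2\ge au$. Thus $1+2\ell\ge pu$ in both cases. The same lemma and \eqref{ybounds} give $1/\psi\ge[N]_u\ge Nu^{(N-1)/2}\ge pu$. Hence
\[
(1-\psi)(1+2\ell)\ge(1-\psi)pu\ge pu-1 .
\]
By \eqref{Lprime}, $L$ is non-increasing on $[1,\infty)$. It tends to $0$ at infinity, so it is non-negative there.

\subsubsection{The range $0\le u\le1$}
The function $g$ is decreasing on $(0,1)$, where $y(t)\le t^n$, and increasing on $(1,\infty)$, where $y(t)\ge t^N$. By \eqref{hy}, \eqref{beta} and \eqref{series},
\[
J(u)\ge\int_u^1(1-t)^2t^{a-2}\rd t-M,\qquad M=\sum_{j\ge2}(j-1)B(jn+a)+\sum_{j\ge1}(j+1)B(jN-a).
\]
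All the arguments of $B$ are at least $4$, and $B(v)\le(32/15)v^{-3}$ for $v\ge4$. Also $jn+a\ge(2j+1)N/3$ and $jN-a\ge(3j-1)N/3$. Keeping the terms with $j\le3$ and bounding the others by integrals over $(3,\infty)$, we find
\[
\sum_{j\ge2}\frac{j-1}{(2j+1)^3}\le\frac1{125}+\frac2{343}+\frac{11}{392}<0.042,\qquad
\sum_{j\ge1}\frac{j+1}{(3j-1)^3}\le\frac14+\frac3{125}+\frac1{128}+\frac5{288}<0.3 .
\]
Thus $M<(32/15)\cdot27\cdot0.342/N^3<20/N^3$, and
\begin{equation}\label{Lbound}
L(u)>u^{a-1}\psi(2-\psi)+a\int_u^1(1-t)^2t^{a-2}\rd t-\frac{20}{3N^2}.
\end{equation}

Let $1-1/N\le u\le1$. By \eqref{ybounds}, $1/\psi\le[N]_u\le N$. Also $u^{a-1}\ge u^a\ge1-a/N\ge2/3$. Hence the first term in \eqref{Lbound} is at least
\begin{equation}\label{endpoint}
\frac23\cdot\frac{2N-1}{N^2}\ge\frac{20}{3N^2},
\end{equation}
and $L(u)>0$.

Let $0\le u\le1-1/N$. Since $1-u\le\psi\le1$, it is enough to show that
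\[
L_+(u)=u^{a-1}(1-u^2)+a\int_u^1(1-t)^2t^{a-2}\rd t\ge\frac{20}{3N^2}.
\]
At $u=1-1/N$ this follows from \eqref{endpoint}. We have $L_+'(u)=-u^{a-2}\{(p+1)u^2-pu+1\}$. So the only other possible point of minimum is the smaller root $u_-$ of the quadratic. This root is real only when $p\ge5$, and then
\[
u_-=\frac{2}{p+\sqrt{p^2-4p-4}}\le\frac1a .
\]
For $a\ge5/2$ we have $a^{a-1}\ge a^{3/2}\ge a+1$. Evaluating the integral in $L_+$, we get
\[
L_+(u_-)=\frac{2}{a^2-1}+u_-^{a-1}\Bigl(-\frac1{a-1}+2u_--\frac{2a+1}{a+1}u_-^2\Bigr)
\ge\frac2{a^2-1}-\frac{a^{1-a}}{a-1}\ge\frac1{a^2-1}>\frac9{N^2}.
\]
This proves \eqref{L}, and with it Part 1 of Theorem \ref{thm:damped}.

\subsection{Sharpness of the exponent}
We prove Part 2 of Theorem \ref{thm:damped} by perturbing $\bar s=(\tilde s_p+\tilde s_{p+1})/2$. Let $\bar\psi$ and $\bar D$ correspond to $\bar s$. By the parallelogram law, $\bar D$ exceeds the average of the loss differences of $\tilde s_p$ and $\tilde s_{p+1}$ by $u\{\tilde s_p(u)-\tilde s_{p+1}(u)\}^2/4$. This function is continuous and positive on $(0,\infty)$, and \eqref{slack} supplies a positive term near $u=0$. Hence there is a function $\eta$, bounded below by a positive constant on each interval $(0,T]$, such that
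\begin{equation}\label{eta}
\int_C\bar D(x)\rd x\ge\int_C\eta(u)\rd x\qquad\text{for all }C=\theta+K .
\end{equation}

Fix $\rho>(p-1)/2$ and put $s=\bar s+\epsilon e^{-\rho u}$, with $0<\epsilon\le1$. The function $1-\bar s$ is positive and continuous on $[0,\infty)$, and it is asymptotic to $1/u$. So $s$ is a factor when $\epsilon$ is small. It is real-analytic on $[0,\infty)$, and $s-s_+\ge\epsilon e^{-\rho u}$. By \eqref{D},
\[
D=\bar D+\epsilon e^{-\rho u}Q,\qquad Q(x)=2-2x\cdot(x-\theta)-2\bar\psi(u)-\epsilon ue^{-\rho u}.
\]
Let $\mu$ be the probability measure on $C$ with density proportional to $e^{-\rho u}$, and let $x_0$ be the point of $C$ nearest to the origin. If $\|x_0\|\ge r_0>0$, then Part 3 of Lemma \ref{lem:convex} gives
\[
\EE_\mu[Q]\ge2-\frac{p-1}{\rho}-\frac{p(p+1)}{2\rho^2r_0^2}-\sup_{u\ge r_0^2}\{2\bar\psi(u)+ue^{-\rho u}\}.
\]
We fix $r_0$, depending only on $p$ and $\rho$, so large that the right side is positive. Then $\int_CD\,\rd x>0$ whenever $\|x_0\|\ge r_0$.

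Now let $\|x_0\|<r_0$, and put $C'=C\cap\{\|x\|\le r_0+2\}$. Since $p/\rho<3$ and $\rho>1$, the same part of the lemma gives $\EE_\mu[Q]\ge-4$ and $\EE_\mu\|x-x_0\|^2<3/2$. By Markov's inequality $\mu(C')\ge1/2$, so that $\int_Ce^{-\rho u}\rd x\le2\operatorname{vol}(C')$. Let $\eta_0>0$ be the infimum of $\eta$ on $(0,(r_0+2)^2]$. By \eqref{eta},
\[
\int_CD(x)\rd x\ge(\eta_0-8\epsilon)\operatorname{vol}(C'),
\]
which is positive for $\epsilon<\eta_0/8$. Thus \eqref{goal} holds, and the proof of Theorem \ref{thm:damped} is complete.

\subsection{Failure of a small index}\label{sec:small}
We give two examples for $s_m$ with the classical constant $b=p-2$.

First let the errors be $\mathcal N_p(0,\sigma^2I_p)$. After scaling to $b=1$, their variance is $v=\sigma^2/(p-2)$. With $\ell_n$ as in Lemma \ref{lem:q}, we have $\operatorname{div}\{k(u)x\}=k(p-2-2\ell_n)$. So \eqref{D} and the identity of \citet{Stein} give
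\[
\Delta(\theta)=\EE_\theta\bigl[k\{2-\psi-2v(p-2-2\ell_n)\}\bigr].
\]
Since $\ell_n\le m$ and $\psi>0$, this is negative for every $\theta$ as soon as $\sigma^2(p-2-2m)\ge p-2$. For $p=1024$ and $m=\sqrt{p-2}$, the condition holds when $\sigma\ge1.033$.

Second, an index of order $p$ can be necessary even when the covariance matrix is exactly $I_p$. Let $Z$ be uniform on the ball of radius $\sqrt{p+2}$, and let $\theta=0$. The risk of $\hat\theta_{\JS}$ is
\[
p-2(p-2)+\frac{p(p-2)}{p+2}=\frac8{p+2}.
\]
The event $\|X\|^2\ge p-2$ has probability $1-\{(p-2)/(p+2)\}^{p/2}\ge1-e^{-2}$, and $s_m\ge1/(m+1)$ on it. So the risk of $\hat\theta_{s_m}$ is at least $(1-e^{-2})(p-2)/(m+1)^2$, and domination requires $m+1>0.32\sqrt{p^2-4}$.

\subsection{Lemmas}
\begin{lemma}\label{lem:q}
For $n>1$ and $u>0$, let $\ell_n(u)=u(\rd/\rd u)\log[n]_u=nu^n/(u^n-1)-u/(u-1)$.
\begin{enumerate}
\item $0\le\ell_n(u)\le n-1$.
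\item For $u\ge1$, $\ell_n(u)\ge(n-1)/2$, and hence $[n]_u\ge nu^{(n-1)/2}$.
\end{enumerate}
\end{lemma}
The last inequality also appears in \citet[Lemma 2.1]{MT26}.
\begin{proof}{}
[Part 1] The number $[n]_u$ is the slope of a chord of the convex function $u^n$, so $\ell_n\ge0$. The identity $[n]_u=u^{n-1}[n]_{1/u}$ gives $\ell_n(u)+\ell_n(1/u)=n-1$.

[Part 2] For $u=e^{2t}$ with $t>0$, we have $2\ell_n(u)=n-1+n\coth nt-\coth t$. The claim follows because $t\coth t$ is increasing on $(0,\infty)$.
\end{proof}

\begin{lemma}\label{lem:convex}
Let $K=-K$ be a convex body in $\mathbb R^p$, and let $C=\theta+K$.
\begin{enumerate}
\item If $w\ge0$ and $w(\|x\|^2)\|x\|$ is integrable on $C$, then $\int_Cw(\|x\|^2)\,\theta\cdot x\,\rd x\ge0$.
\item If $H\ge0$ is Lipschitz on $C$ and $x_*\in C$, then $\int_C\operatorname{div}\{H(x)(x-x_*)\}\rd x\ge0$.
\item Let $\rho>0$, let $\mu$ be the probability measure on $C$ with density proportional to $e^{-\rho\|x\|^2}$, and let $x_0$ be the point of $C$ nearest to the origin. Then $\EE_\mu[x\cdot(x-\theta)]$ and $\EE_\mu\|x-x_0\|^2$ are both at most $p/(2\rho)$. If $x_0\ne0$, then
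\begin{equation}\label{tilt}
\EE_\mu[x\cdot(x-\theta)]\le\frac{p-1}{2\rho}+\frac{p(p+1)}{4\rho^2\|x_0\|^2}.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}{}
[Part 1] The theorem of \citet{And} states that $t\mapsto\int_KH(z+t\theta)\rd z$ is non-increasing on $[0,\infty)$ if $H$ is non-negative, integrable and even, and has convex upper level sets. Let $w\ge0$ be continuous with compact support in $(0,\infty)$, and take $H(x)=\int_{\|x\|^2}^\infty w(v)\rd v$. Differentiation at $t=1$ gives the claim for this $w$. Hence the image of the signed measure $1_C(x)\,\theta\cdot x\,\rd x$ under $x\mapsto\|x\|^2$ is non-negative, and the general case follows.

[Part 2] By the divergence theorem, the integral equals $\int_{\partial C}H(x)\,(x-x_*)\cdot\mathbf n(x)\,\rd S$, where $\mathbf n$ is the outer unit normal. Convexity gives $(x-x_*)\cdot\mathbf n(x)\ge0$.

[Part 3] Part 2 with $H=e^{-\rho\|x\|^2}$ shows that $\EE_\mu[x\cdot(x-x_*)]\le p/(2\rho)$ for every $x_*\in C$, and in particular for $x_*=\theta$. Put $Y=x_0\cdot(x-x_0)$. Then $Y\ge0$ on $C$, and $x\cdot(x-x_0)=\|x-x_0\|^2+Y$. So the choice $x_*=x_0$ bounds both $\EE_\mu\|x-x_0\|^2$ and $\EE_\mu[Y]$ by $p/(2\rho)$. Part 2 with $H=Ye^{-\rho\|x\|^2}$ and $x_*=x_0$ gives $2\rho\,\EE_\mu[Y^2]\le(p+1)\EE_\mu[Y]$. Hence the variance of $\mu$ in the direction of $x_0$ is at most the last term of \eqref{tilt}.

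By the inequality of \citet{BL}, a density proportional to $e^{-\rho\|x\|^2}$ times a log-concave function has covariance matrix at most $I_p/(2\rho)$. We apply this in the other $p-1$ orthogonal directions, and find that $\operatorname{tr}\operatorname{Cov}_\mu$ is at most the right side of \eqref{tilt}. With $\bar x=\EE_\mu[x]$,
\[
\EE_\mu[x\cdot(x-\theta)]=\operatorname{tr}\operatorname{Cov}_\mu+\bar x\cdot(\bar x-\theta),
\]
so it remains to show that the last term is not positive. Let $z_t$ and $\Sigma_t$ be the mean and covariance matrix of the density proportional to $e^{-\rho\|z+t\theta\|^2}$ on $K$. Then $z_0=0$ by symmetry, and $\rd z_t/\rd t=-2\rho\Sigma_t\theta$. Hence $\bar x-\theta=z_1=-\Gamma\theta$, where $\Gamma=2\rho\int_0^1\Sigma_t\rd t$. The Brascamp--Lieb inequality gives $0\le\Gamma\le I_p$, and therefore $\bar x\cdot(\bar x-\theta)=-\theta^{\top}(\Gamma-\Gamma^2)\theta\le0$.
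\end{proof}

\begin{thebibliography}{99}
\bibitem[Anderson(1955)]{And}
Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.} \textbf{6} 170--176.

\bibitem[Baranchik(1964)]{Bar}
Baranchik, A. J. (1964). Multiple regression and estimation of the mean of a multivariate normal distribution. Technical Report 51, Department of Statistics, Stanford University.

\bibitem[Brandwein and Strawderman(1978)]{BS78}
Brandwein, A. C. and Strawderman, W. E. (1978). Minimax estimation of location parameters for spherically symmetric unimodal distributions under quadratic loss. \emph{Ann. Statist.} \textbf{6} 377--416.

\bibitem[Brandwein and Strawderman(2012)]{BS12}
Brandwein, A. C. and Strawderman, W. E. (2012). Stein estimation for spherically symmetric distributions: recent developments. \emph{Statist. Sci.} \textbf{27} 11--23.

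\bibitem[Brascamp and Lieb(1976)]{BL}
Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} \textbf{22} 366--389.

\bibitem[Cellier, Fourdrinier and Robert(1989)]{CFR}
Cellier, D., Fourdrinier, D. and Robert, C. (1989). Robust shrinkage estimators of the location parameter for elliptically symmetric distributions. \emph{J. Multivariate Anal.} \textbf{29} 39--52.

\bibitem[James and Stein(1961)]{JS}
James, W. and Stein, C. (1961). Estimation with quadratic loss. In \emph{Proc. 4th Berkeley Sympos. Math. Statist. and Prob.}, Vol. I, 361--379. Univ. California Press, Berkeley.

\bibitem[Kubokawa(1991)]{Kub91}
Kubokawa, T. (1991). An approach to improving the James--Stein estimator. \emph{J. Multivariate Anal.} \textbf{36} 121--126.

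\bibitem[Kubokawa(1994)]{Kub94}
Kubokawa, T. (1994). A unified approach to improving equivariant estimators. \emph{Ann. Statist.} \textbf{22} 290--299.

\bibitem[Maruyama(2003)]{Mar03}
Maruyama, Y. (2003). A robust generalized Bayes estimator improving on the James--Stein estimator for spherically symmetric distributions. \emph{Statist. Decisions} \textbf{21} 69--77.

\bibitem[Maruyama(2007)]{Mar07}
Maruyama, Y. (2007). Some notes on improving upon the James--Stein estimator. arXiv:math/0701206.

\bibitem[Maruyama and Takemura(2025)]{MT25}
Maruyama, Y. and Takemura, A. (2025). A new perspective on dominating the James--Stein estimator. arXiv:2509.17504.

\bibitem[Maruyama and Takemura(2026)]{MT26}
Maruyama, Y. and Takemura, A. (2026). Improving the James--Stein estimator via $q$-number shrinkage. arXiv:2609.39614.

\bibitem[Stein(1981)]{Stein}
Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.} \textbf{9} 1135--1151.
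\end{thebibliography}
\end{document}
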